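\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\setX}{\mathbb{X}}
\newcommand{\setC}{\mathbb{C}}
\newcommand{\her}{\mathsf{H}}
\newcommand{\rs}{\mathsf{rs}}
\newcommand{\dec}{\mathrm{glse}_{\mathsf{dec}}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\mae}{\mathcal{E}}
\newcommand{\rmF}{\mathrm{F}}
\newcommand{\xx}{\mathrm{x}}
\newcommand{\sft}{\mathsf{t}}
\newcommand{\sfz}{\mathsf{z}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bmm}{\boldsymbol{m}}
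\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bsi}{\boldsymbol{\sigma}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\av}[1]{\langle #1\rangle}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{GLSE Precoders under Replica Symmetry:\\ A Proof by Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bereyhi, Sedaghat, M\"uller and Fischer used the replica method to derive the distortion and the symbol distribution of Generalized Least Square Error (GLSE) precoders over unitarily invariant channels. This paper gives a short rigorous proof of their Replica Symmetric (RS) formulas. It covers channels with bounded spectrum, closed constellations, and lower semicontinuous penalties that are bounded below, convex or not. As in the original derivation, we assume that the overlaps have the RS form, with parameters in the domain of the R-transform, and that the large-system and zero-temperature limits commute. Unbounded statistics, such as the transmit power, also require uniform integrability. Replica continuity is not assumed. The proof consists of five substitutions into one integration by parts formula on the unitary group. For a continuous strongly convex penalty on a convex region and a positive power control factor, we remove the assumptions and show that the fixed point is unique. Symmetry breaking and the rule for choosing among several fixed points are not treated.
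\end{abstract}

\section{Introduction}
A base station with a large antenna array has to suppress interference while respecting the limits of its hardware. Its amplifiers may bound the peak power, its converters may allow only a few symbols, and only part of the array may be switched on. The GLSE precoder of Bereyhi, Sedaghat, M\"uller and Fischer \cite{glse}, which extends the scheme of \cite{lse}, expresses all these restrictions through the support and the penalty of a least squares problem.

\subsection{The Replica Prediction}
The main result of \cite{glse} is its Proposition~1. It states that, under replica symmetry, every transmit symbol behaves like the output of a scalar precoder with Gaussian input, and it gives the distortion in terms of the R-transform of the channel spectrum. The derivation computes integer moments of a partition function by spherical integrals \cite{gm} and a matrix saddle point. It then continues the number of replicas to zero, which is a conjectural step, and refers to \cite{map} for the remaining algebra.

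\subsection{Rigorous Approaches}
Several neighboring statements have been proved. For Gaussian channels, the peak-limited convex precoder is analyzed in \cite{ma} by the convex Gaussian min-max theorem. For real rotationally invariant matrices, convex regression is studied in \cite{gak,lisur} by vector approximate message passing. That route needs the state evolution theorem \cite{vamp} and a proof that the iterates approach the minimizer. Without convexity, RS marginals of orthogonally invariant spin systems are obtained in \cite{fan} from a mean-field limit of the Langevin dynamics, provided that these dynamics mix rapidly. The preprint \cite{oai} determines the pressure of orthogonally invariant Ising models at all temperatures. It combines perturbations, ultrametricity, rotation identities and a cavity coupling.

\subsection*{Contributions and Analytic Tools}
We deduce the RS formulas directly from the RS form of the overlaps. Rotating the channel does not change its law, and differentiating this fact gives an integration by parts formula. Three substitutions in the formula produce the R-transform and the distortion. Two more produce Stein's equation for the field at one antenna, and Bayes' rule then gives the scalar precoder. The argument uses no continuation in the number of replicas, spherical integral, algorithm, dynamics or cavity system. For strongly convex precoders, the assumptions are checked by Poincar\'e inequalities.

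The tools have clear precedents. Integration by parts for the Haar measure is classical in random matrix theory \cite{pv}. Its use for expressing spectrally resolved overlaps through the plain overlap appears in \cite{oai}, which is the closest antecedent of our Lemma~\ref{lem:dist}. Lemma~\ref{lem:marg} adapts Chatterjee's idea of finding the local field of the Sherrington--Kirkpatrick model by Stein's method \cite{chat}. The division into overlap concentration and identification of the marginal is also the scheme of \cite{mrs}. The two fields in \eqref{eq:fields} are those of expectation consistent inference \cite{ow,vamp}.

\subsection*{Notations}
Vectors and matrices are bold, a bar denotes conjugation, and $\be_i$ is the $i$th unit vector. For $\bX,\bY\in\setC^N$ we write $(\bX,\bY)=\bX^\her\bY/N$. The circular Gaussian law with mean $h$ and variance $\sigma^2\ge0$ is $\CN(h,\sigma^2)$, and $\partial/\partial\eta$ is the Wirtinger derivative. Constants $C$ do not depend on $N$.

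\section{Problem Formulation}
\label{sec:sys}
A transmitter with $N$ antennas serves $K$ users over a channel $\mH\in\setC^{K\times N}$. The following conditions are in force throughout.
\begin{enumerate}[label=(\alph*)]
\item $\mJ=\mH^\her\mH=\mU\mD\mU^\her$, where $\mU$ is Haar unitary and independent of the diagonal matrix $\mD$. The eigenvalues lie in a fixed interval $[d_-,d_+]\subset[0,\infty)$. Their empirical law converges weakly, in probability, to a deterministic law $\rmF$ with mean $d_0>0$.
\item $K/N\to\alpha\in(0,\infty)$. The data vector $\bs$ has i.i.d.\ $\CN(0,1)$ entries and is independent of $\mH$. The power control factor is $\rho\ge0$.
\item The support $\setX\subseteq\setC$ is closed and has at least two points. The penalty $u:\setX\to\mathbb{R}$ is lower semicontinuous and bounded below, and $u(\bv)=\sum_nu(v_n)$. After adding a constant, $u\ge0$.
\end{enumerate}

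\begin{definition}[GLSE precoder]
The transmit vector $\bx$ is a minimizer over $\setX^N$ of
\begin{align}
\mae(\bv)=\norm{\mH\bv-\sqrt\rho\,\bs}^2+u(\bv).
\end{align}
\end{definition}
As in \cite{glse}, the minimum is taken to be attained. Ties are broken symmetrically in the antennas, so that the entries of $\bx$ are exchangeable.

\subsection{Performance Measures}
\begin{definition}[Asymptotic distortion and marginal]
For $f:\setX\to\mathbb{R}$, let
\begin{align}
\mathcal{D}(\rho)=\lim_{N\to\infty}\frac1K\E\norm{\mH\bx-\sqrt\rho\,\bs}^2,\qquad
\mathsf{M}_f=\lim_{N\to\infty}\E f(x_1).
\end{align}
\end{definition}
In \cite{glse} the marginal is averaged over a set of antennas. By exchangeability, every such set gives $\mathsf{M}_f$. We call $f$ \emph{admissible} if $f(t)$ is a continuous function of the pair $(t,u(t))$ and grows at most polynomially in $t$. This includes all moments. For the $\ell_0$ penalty $u(t)=\lambda\abs t^2+\lambda_0\mathbf 1\{t\ne0\}$ with $\lambda_0>0$, it also includes the indicator of an active antenna.

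\subsection{Stieltjes and R-Transforms}
Write $\rmF[\varphi]=\int\varphi\,\mathrm d\rmF$, with $d$ as the spectral variable. Let $\chi_+=\rmF[1/(d-d_-)]\in(0,\infty]$. For $0<\chi<\chi_+$ there is a unique $\gamma>-d_-$ that solves the first equation below, and the R-transform is given by the second:
\begin{align}
\rmF\Big[\frac1{d+\gamma}\Big]=\chi,\qquad R:=\mathrm R_{\mJ}(-\chi)=\frac1\chi-\gamma. \label{eq:R}
\end{align}
We have $\chi R=\rmF[d/(d+\gamma)]>0$. Since $\rmF$ has compact support, $R$ extends analytically to $\chi=0$, where it equals $d_0$. For $p\ge0$, define the real numbers
\begin{align}
\varsigma^2=\frac{\partial}{\partial\chi}\big[(\rho\chi-p)R\big],\qquad \tau^2=\frac p{\chi^2}-\varsigma^2. \label{eq:var}
\end{align}
With $G=\rmF[(d+\gamma)^{-2}]$, differentiating \eqref{eq:R} gives $\partial R/\partial\chi=1/G-1/\chi^2$. Hence $\tau^2=\rho\gamma+(p-\rho\chi)/G$, which is equivalent to
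\begin{align}
\rmF\Big[\frac{\rho d+\tau^2}{(d+\gamma)^2}\Big]=p. \label{eq:tau}
\end{align}

\section{Asymptotics of GLSE Precoders}
\label{sec:result}
Replica symmetry is a property of the Gibbs measure proportional to $e^{-\beta\mae(\bv)}\nu^{\otimes N}(\mathrm d\bv)$. Here $\nu$ is any measure on $\setX$ such that $\int e^{\abs t^2-\beta_0u(t)}\nu(\mathrm dt)<\infty$ for some $\beta_0\geq 1$, and
\begin{align}
\nu\{t:\abs{t-t_0}<\epsilon,\ u(t)<u(t_0)+\epsilon\}>0\quad\text{for all }t_0\in\setX,\ \epsilon>0. \label{eq:nu}
\end{align}
For a finite constellation one may take the counting measure, as in \cite{glse}. In general one may put rapidly decreasing weights on a countable dense subset of the graph of $u$. For $\beta\ge\beta_0$, the \emph{replicas} $\bv^1,\bv^2,\ldots$ are independent samples from the Gibbs measure given $(\mH,\bs)$, and $\av\cdot$ is the average over them.

\subsection{The RS Solution}
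\begin{assumption}[RS assumption]
\label{as:rs}
The following hold along some sequence $\beta\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item For each $\beta$ there are constants $\chi_\beta,p_\beta$ such that, in probability as $N\to\infty$,
\begin{align}
(\bv^a,\bv^c)\to p_\beta+\mathbf 1\{a=c\}\,\chi_\beta/\beta. \label{eq:rs}
\end{align}
Moreover, $(\chi_\beta,p_\beta)\to(\chi,p)\in[0,\chi_+)\times[0,\infty)$.
\item The limits commute: $\lim_\beta\limsup_N\abs{\E\av{O(\bv)}-\E O(\bx)}=0$ when $O(\bv)$ is the distortion $\norm{\mH\bv-\sqrt\rho\,\bs}^2/K$, the power $(\bv,\bv)$, or $f(v_1)$ with $f$ bounded and admissible.
\end{enumerate}
\end{assumption}

\begin{proposition}
\label{prop:rs}
Let Assumption~\ref{as:rs} hold, and put
\begin{align}
\rho^\rs=[\mathrm R_\mJ(-\chi)]^{-2}\frac{\partial}{\partial\chi}\big[(\rho\chi-p)\mathrm R_\mJ(-\chi)\big].
\end{align}
This number is positive if $\rho>0$; if $\rho=0$, suppose that it is nonzero. For $s^\rs\sim\CN(0,\rho^\rs)$, the minimizer
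\begin{align}
\xx=\dec(s^\rs):=\argmin_{t\in\setX}\ \abs{t-s^\rs}^2+[\mathrm R_\mJ(-\chi)]^{-1}u(t) \label{eq:dec}
\end{align}
is almost surely unique, and
\begin{align}
\mathsf M_f&=\E f(\xx), \label{eq:marg}\\
\mathcal D(\rho)&=\rho+\alpha^{-1}\frac{\partial}{\partial\chi}\big[(p-\rho\chi)\chi\mathrm R_\mJ(-\chi)\big]. \label{eq:dist}
\end{align}
Here $f$ is any admissible function for which $f(x_1)$ is uniformly integrable in $N$. The parameters satisfy
\begin{align}
\chi\mathrm R_\mJ(-\chi)=\frac1{\rho^\rs}\E\re\{\bar\xx s^\rs\},\qquad p=\E\abs\xx^2, \label{eq:fix}
\end{align}
where the second equation requires that $\abs{x_1}^2$ be uniformly integrable.
\end{proposition}
\begin{proof}
See Section~\ref{sec:large}.
\end{proof}

\subsection{Discussion of the Assumptions}
Part (i) of Assumption~\ref{as:rs} is the probabilistic form of the RS ansatz in \cite[Sec.~V-C]{glse}. Part (ii) is used there without being listed: the performance measures are defined by sending $\beta\to\infty$ first, and are computed by sending $N\to\infty$ first. The condition $\chi<\chi_+$ keeps the argument of the R-transform in its domain. It is void for $\alpha<1$, where $\rmF$ has an atom at $d_-=0$. A bounded spectrum is also a hypothesis of the spherical integral theorem \cite{gm} on which \cite{glse} relies. Uniform integrability is automatic for bounded $\setX$, and otherwise follows from the boundedness of moments that is taken for granted in the proof of \cite[Prop.~3]{glse}. For nonnegative admissible $f$ it is necessary for \eqref{eq:marg}.

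When \eqref{eq:fix} has several solutions, \cite{glse} prescribes, without derivation, the one of least distortion. Proposition~\ref{prop:rs} instead identifies the relevant solution as the limit of the overlap parameters. We do not claim that the two choices always agree. Replica symmetry can also fail, as \cite{glse} observes for discrete constellations. The symmetry breaking formula and the general replica expression in \cite[Props.~2 and~4]{glse} are not proved here.

\subsection{Marginal Decoupling Property}
The RS case of \cite[Prop.~3]{glse} now follows without the method of moments.
\begin{proposition}
In the setting of Proposition~\ref{prop:rs}, each $x_n$ converges in distribution to $\xx$.
\end{proposition}
\begin{proof}
Apply \eqref{eq:marg} to bounded continuous $f$ and use exchangeability.
\end{proof}

\section{Application to Convex GLSE Precoders}
\label{sec:app}
For strongly convex precoders, nothing needs to be assumed about the Gibbs measure.
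\begin{proposition}
\label{prop:cvx}
Let (a)--(c) hold with $\rho>0$. Suppose that $\setX$ is convex with nonempty interior, and that $u(t)-\lambda\abs t^2$ is continuous and convex for some $\lambda>0$. Then \eqref{eq:fix} has exactly one solution with $0\le\chi<\chi_+$ and $\rho^\rs>0$. For this solution, \eqref{eq:dist} holds, and \eqref{eq:marg} holds for all admissible $f$. It also holds for all bounded measurable $f$ such that $f\circ\dec$ is continuous almost everywhere.
\end{proposition}
\begin{proof}
See Appendices~\ref{app:unique} and~\ref{app:cvx}.
\end{proof}
An example is antenna selection with $u(t)=\lambda\abs t^2+\lambda_1\abs t$, where $\lambda>0$, $\lambda_1\ge0$, and $\setX$ is the plane or a disc centered at zero. Here $\dec(s)=0$ exactly when $\abs s\le\lambda_1/(2R)$. The expected fraction of active antennas therefore tends to $\exp\{-\lambda_1^2/(4R^2\rho^\rs)\}$, as predicted in \cite[Sec.~IV]{glse}.

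\section{Large-System Analysis}
\label{sec:large}
Put $\bb=\sqrt\rho\,\mH^\her\bs$. Up to a term that does not depend on $\bv$,
\begin{align}
\mae(\bv)=\bv^\her\mJ\bv-\bb^\her\bv-\bv^\her\bb+u(\bv).
\end{align}
Given $\mJ$, the vector $\bb$ is circular Gaussian with covariance $\rho\mJ$. Hence the joint law of $\mJ$ and $\bb$ is invariant under $\mJ\mapsto\mV\mJ\mV^\her$, $\bb\mapsto\mV\bb$, for every unitary $\mV$.

Until Section~\ref{sec:zero} we fix $\beta$ in the given sequence, with $\chi_\beta<\chi_+$. We write $\chi,p$ for $\chi_\beta,p_\beta$ and allow constants to depend on $\beta$. The letters $\varphi,\psi$ denote real continuous functions on $[d_-,d_+]$. In front of a vector, they stand for the matrices $\varphi(\mJ),\psi(\mJ)$.

\subsection{First Consequences of Replica Symmetry}
Define the scalar probability measures
\begin{align}
\pi_{r,h}(\mathrm dt)\propto\exp\big\{-\beta\big(r\abs t^2-2\re\{\bar th\}+u(t)\big)\big\}\,\nu(\mathrm dt),\qquad r\ge0,\ h\in\setC.
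\end{align}
The Gibbs density with respect to $\pi_{0,0}^{\otimes N}$ is $e^{-\beta\norm{\mH\bv-\sqrt\rho\bs}^2}$ divided by its integral. By Jensen's inequality, this integral is at least $e^{-C(N+\norm\bs^2)}$. Thus $\av{e^{\norm\bv^2}}\le e^{C(N+\norm\bs^2)}$, and every moment of $(\bv,\bv)$ is bounded in $N$.

We write $\approx$ when a difference tends to zero in probability. For polynomials in the inner products below, the moment bound turns this into convergence in every $L^q$, $q<\infty$. Chebyshev's inequality gives $(\bb,\varphi\bb)\approx\rho\rmF[d\varphi]$ and $J_{11}\approx d_0$.

Let $\bmm=\av\bv$ and let $\mC$ be the Gibbs covariance matrix. By \eqref{eq:rs},
\[
N^{-2}\E\Tr\mC^2=\E\av{\abs{(\bv^1-\bmm,\bv^2-\bmm)}^2}\to0.
\]
If $\bX$ does not involve $\bv^a$, the average of $\abs{(\bX,\bv^a-\bmm)}^2$ over $\bv^a$ is at most $(\bX,\bX)\norm\mC/N$. Therefore $(\bX,\bv^a)\approx(\bX,\bmm)$ whenever $(\bX,\bX)$ is tight. In words, \emph{a replica that occurs only once in an inner product may be replaced by its mean}. In particular,
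\begin{align}
(\bv^a,\varphi\bv^c)\approx(\bmm,\varphi\bmm)+\mathbf 1\{a=c\}\frac{\mu_a[\varphi]}\beta,\qquad
\mu_a[\varphi]:=\beta\,(\bv^a-\bmm,\varphi(\bv^a-\bmm)). \label{eq:rule}
\end{align}
Taking $\varphi=1$ gives $(\bmm,\bmm)\approx p$ and $\mu_a[1]\approx\chi$.

Finally, under the Gibbs measure,
\begin{align}
v_1\text{ given }v_2,\ldots,v_N\text{ has law }\pi_{J_{11},\ell},\qquad \ell=b_1-\sum_{j>1}J_{1j}v_j. \label{eq:cond}
\end{align}
By exchangeability, $v_1$ and $[\bb-\mJ\bv]_1$ are bounded in $L^2$, and hence so is $\ell$. The variance of $\pi_{r,h}$ is positive and continuous in $r$ and $h$. It follows that $\chi=\beta\lim\E\av{\abs{v_1-m_1}^2}>0$. We may thus define $\gamma,R,\varsigma^2,\tau^2$ by \eqref{eq:R} and \eqref{eq:var}, and introduce the fields
\begin{align}
\bze=\bb+(R-\mJ)\bv,\qquad \bom=(\mJ+\gamma)\bv-\bb,\qquad\text{so that}\quad\bv=\chi(\bze+\bom). \label{eq:fields}
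\end{align}
Their values at $\bv^a$ are denoted by $\bze^a,\bom^a$, and their values at $\bmm$ by $\bz,\bw$.

\subsection{Integration by Parts}
For skew-Hermitian $\mA$, let $\delta_\mA$ be the derivative at $\epsilon=0$ along the rotation $\mV=e^{-\epsilon\mA}$, with the replicas held fixed. Extend $\delta=\delta_\mA$ complex-linearly to all matrices $\mA$. Then $\delta\varphi=\varphi\mA-\mA\varphi$, $\delta\bb=-\mA\bb$ and $\delta\bb^\her=\bb^\her\mA$. For $\bX=\varphi_0\bb+\sum_a\varphi_a\bv^a$, these rules give
\begin{align}
\delta\bX&=-\mA\bX+\sum_a\varphi_a\mA\bv^a,\qquad \delta\bX^\her=\bX^\her\mA-\sum_a(\bv^a)^\her\mA\varphi_a, \label{eq:dX}\\
\delta\mae&=\bv^\her\mA\bze-\bze^\her\mA\bv=\bom^\her\mA\bv-\bv^\her\mA\bom. \label{eq:dE}
\end{align}

\begin{lemma}
\label{lem:ibp}
Let $\Phi$ be a function of $\mJ,\bb,\bv^1,\ldots,\bv^n$ that is smooth along rotations and, together with its derivatives, grows at most polynomially. Then
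\begin{align}
\E\av{\delta\Phi}=\beta\sum_{a=1}^n\E\big\langle\Phi\,\big(\delta\mae(\bv^a)-\delta\mae(\bv^{n+1})\big)\big\rangle. \label{eq:ibp}
\end{align}
\end{lemma}
\begin{proof}
By rotation invariance, $\E\,\delta\av\Phi=0$. In this derivative, the $a$th Gibbs weight contributes $-\beta\,\delta\mae(\bv^a)$ and its normalization contributes $\beta\av{\delta\mae}$. The moment bound justifies differentiating under the integrals.
\end{proof}

\subsection{Deriving the Asymptotic Distortion}
\begin{lemma}
\label{lem:dist}
Let $\kappa=d_0-R$. Then $\kappa\ge0$ and $\varsigma^2\ge\rho R^2/d_0$. For all $a,c$,
\begin{gather}
(\bv^a,\bze^c)\approx\chi\varsigma^2,\qquad(\bze^a,\bze^c)\approx\varsigma^2+\mathbf 1\{a=c\}\,\kappa/\beta, \label{eq:gram}\\
N^{-1}\norm{\mH\bv-\sqrt\rho\,\bs}^2\approx\alpha\rho+(p-\rho\chi)R-\chi\varsigma^2+\chi R/\beta. \label{eq:distb}
\end{gather}
\end{lemma}
\begin{proof}
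Let $\bX=\varphi_0\bb+\varphi_1\bv^1+\varphi_2\bv^2$ and $\bY=\psi_0\bb+\psi_1\bv^1+\psi_2\bv^2$. With $\bX$ and $\bY$ held fixed, put $B(\bv)=(\bom,\bX)(\bY,\bv)-(\bv,\bX)(\bY,\bom)$. We first show that
\begin{align}
\sum_{a=1}^2\Big\{\rmF[\varphi_a](\bY,\bv^a)-\rmF[\psi_a](\bv^a,\bX)-\beta\big(B(\bv^a)-B(\bmm)\big)\Big\}\approx0. \label{eq:loop}
\end{align}
Write $\delta_{ij}$ for $\delta_\mA$ with $\mA=\be_i\be_j^\her$. By \eqref{eq:dX} and \eqref{eq:dE},
\begin{gather*}
\frac1{N^2}\sum_{i,j}\delta_{ij}(X_i\bar Y_j)=\sum_{a=1}^2\Big\{\frac{\Tr\varphi_a}N(\bY,\bv^a)-\frac{\Tr\psi_a}N(\bv^a,\bX)\Big\},\\
\frac1{N^2}\sum_{i,j}X_i\bar Y_j\,\delta_{ij}\mae(\bv)=B(\bv).
\end{gather*}
Let $L$ be the left side of \eqref{eq:loop} with $\bv^3$ in place of $\bmm$. Apply \eqref{eq:ibp} with $n=3$, $\delta=\delta_{ij}$ and $\Phi=\bar LX_i\bar Y_j$, and average over $i,j$. The terms in which $\bar L$ is differentiated add up to $\delta_\mA\bar L$ evaluated at $\mA=\bX\bY^\her/N^2$. This is $O(1/N)$ in $L^1$, since $\norm\mA=O(1/N)$ in every $L^q$ and $L$ is a polynomial in inner products. What remains is
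\[
\E\av{\abs L^2}=3\beta\,\E\big\langle\bar L\,\big(B(\bv^3)-B(\bv^4)\big)\big\rangle+o(1).
\]
Since $B(\bv^3)\approx B(\bmm)\approx B(\bv^4)$, this proves \eqref{eq:loop}.

\emph{First substitution.} Take $\bY=\bv^1-\bv^2$ and $\bX=\varphi\bY$. By \eqref{eq:rule}, equation \eqref{eq:loop} becomes $T_1+T_2\approx0$, where
\[
T_a=\chi\big(\rmF[\varphi]-\mu_a[(d+\gamma)\varphi]\big)+\mu_a[\varphi]\big(\mu_a[d+\gamma]-1\big).
\]
Relabeling the replicas gives $T_1+T_3\approx0$ and $T_2+T_3\approx0$, so each $T_a\approx0$. For $\varphi=1/(d+\gamma)$, the first bracket tends to zero by \eqref{eq:R}, while $\mu_a[\varphi]\ge\mu_a[1]/(d_++\gamma)$ stays away from zero. Hence $\mu_a[d+\gamma]\approx1$. The first bracket therefore tends to zero for every $\varphi$, that is,
\begin{align}
\mu_a[\varphi]\approx\rmF\Big[\frac{\varphi}{d+\gamma}\Big]. \label{eq:mu}
\end{align}

\emph{Second and third substitutions.} Take $\bX=\bom^1$, and either $\bY=\varphi\bb$ or $\bY=\varphi\bom^2$. In both cases, by \eqref{eq:rule} and \eqref{eq:mu}, the term $a=1$ of \eqref{eq:loop} is asymptotically
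\[
\big(\rmF[d+\gamma]-\mu_1[(d+\gamma)^2]\big)(\bY,\bmm)+\mu_1[d+\gamma](\bY,\bw)\approx(\bY,\bw).
\]
The term $a=2$ is negligible in the first case. In the second case it is asymptotically
\[
\big(\mu_2[(d+\gamma)^2\varphi]-\rmF[(d+\gamma)\varphi]\big)(\bmm,\bw)-\mu_2[(d+\gamma)\varphi](\bw,\bw)\approx-\rmF[\varphi](\bw,\bw).
\]
We conclude that
\begin{align}
(\bb,\varphi\bw)\approx0,\qquad(\bw,\varphi\bw)\approx\rmF[\varphi](\bw,\bw). \label{eq:white}
\end{align}

The rest is algebra. Insert $\bmm=(\mJ+\gamma)^{-1}(\bb+\bw)$ into $(\bmm,\bmm)\approx p$, use \eqref{eq:white}, and compare with \eqref{eq:tau}. This gives $(\bw,\bw)\approx\tau^2$. In the same way, $(\bmm,\bw)\approx\chi\tau^2$ and $(\bmm,\bb)\approx\rho\chi R$. Since $\bz=\bmm/\chi-\bw$,
\[
(\bmm,\bz)\approx\chi\varsigma^2,\qquad(\bz,\bz)\approx\varsigma^2,\qquad(\bz,\bb)\approx\rho R.
\]
As $(\bb,\bb)\approx\rho d_0$, the Cauchy--Schwarz inequality yields the bound on $\varsigma^2$. Next, $R-d=1/\chi-(d+\gamma)$, so \eqref{eq:mu} gives $\mu_a[R-d]\approx0$ and $\mu_a[(R-d)^2]\approx\kappa$. This proves $\kappa\ge0$ and \eqref{eq:gram}. Finally, the left side of \eqref{eq:distb} equals $\rho\norm\bs^2/N+(\bv,\mJ\bv)-2\re(\bv,\bb)$, and we substitute $\mJ\bv=\bb+R\bv-\bze$.
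\end{proof}

\subsection{Deriving the Asymptotic Marginal}
We use Stein's characterization of the Gaussian law in the following form. Let $\eta$ be integrable and $\sigma^2\ge0$. Suppose that $\E\bar\eta f=\sigma^2\E\,\partial f/\partial\eta$ for all characters $f(t,\eta)=\exp\{\mathrm j\re(\bar\theta_0t+\bar\theta\eta)\}$. Then $\eta\sim\CN(0,\sigma^2)$, independently of $t$. Indeed, the identity and its conjugate say that the characteristic function $\phi=\E f$ solves $\nabla_\theta\phi=-\sigma^2\theta\phi/2$.

\begin{lemma}
\label{lem:marg}
Let $\sfz\sim\CN(0,\varsigma^2)$, and let $\sft$ have law $\pi_{R,\sfz}$ given $\sfz$. Then $\E\av{f(v_1)}\to\E f(\sft)$ for every bounded measurable $f$, and $\E\,\bar\sft\sfz=\chi\varsigma^2$. Moreover, $\zeta_1$ converges in law to $\CN(0,\varsigma^2+\kappa/\beta)$.
\end{lemma}
\begin{proof}
Write $t^a=v^a_1$, $\eta^a=\zeta^a_1$ and $\partial_a=\partial/\partial\eta^a$. These variables are bounded in $L^2$. By \eqref{eq:dX},
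\[
\delta_{1j}\eta^a=-\zeta_j^a-(J_{11}-R)v_j^a,\qquad
\delta_{1j}\bar\zeta^a_k=\bar\eta^a\mathbf 1\{k=j\}+\bar t^a[\mJ-R]_{jk}.
\]
Let $n\ge2$, and let $f$ be a character of the variables $t^a,\eta^a$ with $a\le n$ and $a\ne2$. Let $\bY$ be $\bv^1-\bv^2$ or $\bze^2$. Apply \eqref{eq:ibp} with $\delta=\delta_{1j}$ and $\Phi=f\bar Y_j$, and average over $j$. The derivative of $f$ in $\bar\eta^a$ comes with the factor $N^{-1}(\bar\eta^a\bar Y_1+\bar t^a\bY^\her(\mJ-R)\be_1)$, which is $O(N^{-1/2})$ in $L^1$. Since $J_{11}-R\approx\kappa$, we obtain
\begin{align}
\E\Big\langle\frac fN\sum_j\delta_{1j}\bar Y_j-\sum_{a=1}^n(\bY,\bze^a+\kappa\bv^a)\,\partial_af\Big\rangle
=\beta\sum_{a=1}^n\E\av{f\,(\Theta^a-\Theta^{n+1})}+o(1), \label{eq:site}
\end{align}
where $\Theta^a=\bar t^a(\bY,\bze^a)-\bar\eta^a(\bY,\bv^a)$. All inner products here have the deterministic limits \eqref{eq:rs} and \eqref{eq:gram}.

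The Gibbs law of $t,\eta$ is a random probability measure on $\setC^2$. By the $L^2$ bound, these random measures are tight. Pass to a subsequence along which they converge in law to a random measure $P$. Expectations of continuous functions of finitely many replicas, with at most linear growth, then converge. In \eqref{eq:st1} and \eqref{eq:st2}, $\av\cdot$ denotes sampling from $P$, and we put $\sfz=\av\eta$.

\emph{Fourth substitution.} Take $\bY=\bv^1-\bv^2$. Then $\delta_{1j}\bar Y_j=0$ and $(\bY,\bze^a)\approx0$. Also, $(\bY,\bv^a)$ tends to $\chi/\beta$ for $a=1$, to $-\chi/\beta$ for $a=2$, and to zero otherwise. After division by $-\chi$, the limit of \eqref{eq:site} is
\begin{align}
\E\av{(\bar\eta^1-\bar\sfz)f}=\frac\kappa\beta\,\E\av{\partial_1f}. \label{eq:st1}
\end{align}
Averaging over replicas $3,\ldots,n$ inserts an arbitrary product of values of the characteristic function of $P$. These products generate the $\sigma$-field of $P$, so \eqref{eq:st1} holds conditionally on $P$. Thus, almost surely, \emph{under $P$ the variable $\eta$ has law $\CN(\sfz,\kappa/\beta)$ and is independent of $t$}.

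\emph{Fifth substitution.} Take $\bY=\bze^2$, $n=2$ and $f=f(\eta^1)$. Now $N^{-1}\sum_j\delta_{1j}\bar Y_j=\bar\eta^2+(N^{-1}\Tr\mJ-R)\bar t^2$, and the limit of \eqref{eq:site} is
\begin{multline}
\E\big\langle(\bar\sfz+\kappa\bar t^2)f-\varsigma^2(1+\kappa\chi)\partial_1f\big\rangle\\
=\E\big\langle\big[\kappa\bar t^2+\beta\varsigma^2(\bar t^1-\bar t^3)-\beta\chi\varsigma^2(\bar\eta^1-\bar\sfz)\big]f\big\rangle. \label{eq:st2}
\end{multline}
Superscripts on $t$ and $\eta$ are replica indices. The term with $\bar t^1-\bar t^3$ vanishes by the independence just proved. By \eqref{eq:st1}, the last term cancels the term with $\kappa\chi$. This leaves $\E\av{\bar\sfz f}=\varsigma^2\E\av{\partial_1f}$. Adding \eqref{eq:st1}, we find that the unconditional law of $\eta$ is $\CN(0,\varsigma^2+\kappa/\beta)$. Since $\eta-\sfz$ is $\CN(0,\kappa/\beta)$ and independent of $\sfz$, dividing characteristic functions gives $\sfz\sim\CN(0,\varsigma^2)$.

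\emph{Bayes' rule.} In \eqref{eq:cond} we have $\ell=\eta+(J_{11}-R)t$, and $\pi_{r,h}$ is continuous in $r,h$ for the total variation distance. Hence, under $P$, the law of $t$ given $\ell=\eta+\kappa t$ is $\pi_{d_0,\ell}$. On the other hand, the law of $\ell$ given $t$ is $\CN(\sfz+\kappa t,\kappa/\beta)$. If $\kappa>0$, Bayes' rule gives, for almost every $\ell$,
\[
\pi_{d_0,\ell}(\mathrm dt)\propto\exp\big\{-\beta\big(\kappa\abs t^2-2\re\{\bar t(\ell-\sfz)\}\big)\big\}\,P(\mathrm dt).
\]
So $t$ has law $\pi_{d_0-\kappa,\sfz}=\pi_{R,\sfz}$ under $P$. If $\kappa=0$, then $\ell=\sfz$ and $d_0=R$, with the same conclusion.

These limits do not depend on the subsequence. For bounded measurable $f$, we have $\E\av{f(v_1)}=\E\av{\int f\,\mathrm d\pi_{J_{11},\ell}}$. The integral is bounded and continuous in $J_{11}$ and $\ell$, so the limit is $\E f(\sft)$. Finally, by \eqref{eq:gram} and exchangeability, the second moment of $\zeta_1$ converges to that of its limit law. Hence $\abs{\zeta_1}^2$ is uniformly integrable, and so is $\bar v_1\zeta_1$. Therefore $\chi\varsigma^2=\lim\E\av{\bar v_1\zeta_1}=\E\,\bar\sft\sfz$.
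\end{proof}

\subsection{The Zero-Temperature Limit}
\label{sec:zero}
\begin{proof}[Proof of Proposition~\ref{prop:rs}]
We restore the subscript $\beta$. By Assumption~\ref{as:rs}(i), $R_\beta\to R>0$ and $\varsigma_\beta\to\varsigma$, where $\rho^\rs=\varsigma^2/R^2$. Lemma~\ref{lem:dist} gives $\rho^\rs\ge\rho/d_0$. By the product rule,
\[
\frac\partial{\partial\chi}\big[(p-\rho\chi)\chi R\big]=(p-\rho\chi)R-\chi\varsigma^2,
\]
so \eqref{eq:dist} follows from \eqref{eq:distb} and Assumption~\ref{as:rs}(ii).

It remains to apply Laplace's method to one scalar. Let $Z\sim\CN(0,1)$, $\sfz_\beta=\varsigma_\beta Z$ and $s^\rs=\varsigma Z/R$. Problem \eqref{eq:dec} is the minimization of the coercive, lower semicontinuous function
\[
e(t)=R\abs t^2-2\varsigma\re\{\bar tZ\}+u(t).
\]
The minimum is a finite concave function of $Z$, so it is differentiable almost everywhere. At a point of differentiability, its gradient equals $-2\varsigma t$ for every minimizer $t$. Since $\varsigma>0$, the minimizer $\xx$ is almost surely unique.

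Let $\sft_\beta$ be as in Lemma~\ref{lem:marg}; constants are now independent of $\beta$. By \eqref{eq:nu}, the normalizing integral of $\pi_{R_\beta,\sfz_\beta}$ is at least $e^{-\beta C(1+\abs Z)}$. Outside a disc of radius $C'(1+\abs Z)$, its $\nu$-density is therefore at most $e^{-\beta_0u}$. Thus all moments of $\sft_\beta$ are bounded in $\beta$, both given $Z$ and unconditionally.

For fixed $Z$, the energy that defines $\pi_{R_\beta,\sfz_\beta}$ converges to $e$ uniformly on bounded sets. By \eqref{eq:nu}, $\nu\{e<e(\xx)+\epsilon\}>0$ for every $\epsilon>0$. Any bounded subset of $\{e>e(\xx)+2\epsilon\}$ thus has exponentially small probability, and so $e(\sft_\beta)\to e(\xx)$ in probability. Uniqueness and lower semicontinuity give $\sft_\beta\to\xx$, and then also $u(\sft_\beta)\to u(\xx)$.

Consequently, $\E f(\sft_\beta)\to\E f(\xx)$ for bounded admissible $f$. Lemma~\ref{lem:marg} and Assumption~\ref{as:rs}(ii) give \eqref{eq:marg} for such $f$, and truncation extends it to the uniformly integrable case. The identity $\E\,\bar\sft_\beta\sfz_\beta=\chi_\beta\varsigma_\beta^2$ passes to the limit $R\,\E\,\bar\xx s^\rs=\chi\varsigma^2$, which is the first equation in \eqref{eq:fix}. Assumption~\ref{as:rs} gives $\E\abs{x_1}^2\to p$, so the second equation is \eqref{eq:marg} for $f(t)=\abs t^2$.
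\end{proof}

\section{Conclusion}
Under the RS assumption and the regularity conditions stated above, the large-system formulas for GLSE precoders follow from infinitesimal rotations of the channel. Averaging over all pairs of antennas yields the R-transform and the distortion. Fixing one antenna yields the Gaussian input of the scalar precoder. Convexity enters only when the RS assumption itself is to be verified. We do not know whether an equally short argument reaches the symmetry breaking solutions.

\appendices
\section{Uniqueness of the Convex Fixed Point}
\label{app:unique}
Assume the hypotheses of Proposition~\ref{prop:cvx}. The following comparison is a static counterpart of the contraction arguments used for message passing \cite{gak,lisur}.

Consider a solution of \eqref{eq:fix} with $0\le\chi<\chi_+$ and $\varsigma>0$. Let $x(h)$ minimize $R\abs t^2-2\re\{\bar th\}+u(t)$ over $\setX$. Strong convexity gives
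\[
(R+\lambda)\abs{x(h)-x(h')}^2\le\re\big\{\overline{(x(h)-x(h'))}(h-h')\big\}\le\frac{\abs{h-h'}^2}{R+\lambda}.
\]
The map $x(\cdot)$ is continuous, and it is not constant because it attains every interior point of $\setX$. For independent $h,h'\sim\CN(0,\varsigma^2)$, the middle term has mean $2\chi\varsigma^2$. Hence $0<\chi\le1/(R+\lambda)$, and so $\gamma\ge\lambda$.

Now take two solutions, indexed by $j=1,2$. For random variables, write $y\cdot y'=\E\re\{\bar yy'\}$. Let $Z,W,S\sim\CN(0,1)$ and $d\sim\rmF$ be independent. We construct variables related by $y_j=\chi_j(z_j+w_j)$ in two ways.
\begin{enumerate}
\item Let $z_j=\varsigma_jZ$ and $y_j=x_j(z_j)$. By \eqref{eq:fix} and \eqref{eq:var}, $w_j\cdot Z=0$ and $w_j\cdot w_j=\tau_j^2$. In particular, $\tau_j^2\ge0$.
\item Let $w_j=\tau_jW$ and $y_j=(\sqrt{\rho d}\,S+w_j)/(d+\gamma_j)$. By \eqref{eq:R} and \eqref{eq:tau}, $z_j\cdot W=0$ and $z_j\cdot z_j=\varsigma_j^2$.
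\end{enumerate}
Put $q_j=z_j-(R_j+\lambda)y_j=\chi_j[(\gamma_j-\lambda)z_j-(R_j+\lambda)w_j]$. In both constructions, with the same constant $c$,
\[
\Delta:=(y_1-y_2)\cdot(q_1-q_2)=c-\chi_1\chi_2\big[(\gamma_1+\gamma_2-2\lambda)\,z_1\cdot z_2-(R_1+R_2+2\lambda)\,w_1\cdot w_2\big].
\]
The first construction attains the Cauchy--Schwarz bound for $z_1\cdot z_2$, and the second attains it for $w_1\cdot w_2$. Thus $\Delta^{(1)}\le\Delta^{(2)}$. In the first, $2q_j$ is a subgradient at $y_j$ of the convex function $u-\lambda\abs\cdot^2$ on $\setX$, so $\Delta^{(1)}\ge0$. In the second, $q_j=\sqrt{\rho d}\,S-(d+\lambda)y_j$, so $\Delta^{(2)}=-\E(d+\lambda)\abs{y_1-y_2}^2$. It follows that $y_1=y_2$ in the second construction. Comparing the coefficients of $S$ gives $\gamma_1=\gamma_2$, hence $\chi_1=\chi_2$. Comparing second moments gives $p_1=p_2$.

\section{Replica Symmetry of Convex Precoders}
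\label{app:cvx}
We complete the proof of Proposition~\ref{prop:cvx} using two published inequalities.
\begin{itemize}
\item The Brascamp--Lieb inequality \cite{bl}. For a density proportional to $\exp\{-y^{\mathsf T}\mathbf Qy/2-V(y)\}$ on $\mathbb R^k$, with $\mathbf Q$ positive definite and $V$ convex and possibly infinite, $\Var\Phi\le\E\,\nabla\Phi^{\mathsf T}\mathbf Q^{-1}\nabla\Phi$. The case $V=0$ is the Gaussian Poincar\'e inequality.
\item The Poincar\'e inequality for Haar measure on the $N\times N$ unitary group with the Frobenius metric: $\Var\Phi\le CN^{-1}\E\norm{\nabla\Phi}^2$, with $C$ absolute. It follows from the logarithmic Sobolev inequality in \cite{mm}.
\end{itemize}
By Appendix~\ref{app:unique}, it suffices to show that every subsequence of $N$ has a further subsequence along which the conclusions hold for some solution of \eqref{eq:fix}. The proof of Proposition~\ref{prop:rs} applies along subsequences without change. All bounds below are uniform in $\mD$. We may therefore pass to almost sure convergence of the spectrum and condition on $\mD$.

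Let $\nu$ be Lebesgue measure on $\setX$. Write $\bb=\sqrt\rho\,\mU\mD^{1/2}\bsi$, with $\bsi$ standard Gaussian and independent of $\mU$, and put $M=1+(\bsi,\bsi)$. Constants are independent of $\beta\ge\beta_0$.

\subsubsection*{Exchange of limits}
Comparing $\bx$ with a constant vector in $\setX^N$ gives $(\bx,\bx)\le CM$. Along any ray from $\bx$, strong convexity shows that the Gibbs density at distance $r$ is $e^{-\beta\lambda r^2}$ times a nonincreasing function of $r$. Comparison with the Gaussian law yields
\begin{align}
\av{(\bv-\bx,\bv-\bx)}\le\frac1{\beta\lambda},\qquad\av{(\bv,\bv)}\le CM. \label{eq:mode}
\end{align}
Admissible functions are now continuous, so \eqref{eq:mode} and exchangeability give Assumption~\ref{as:rs}(ii).

\subsubsection*{Concentration}
Let $\Phi$ be a real polynomial in the real and imaginary parts of two replicas. By the Brascamp--Lieb inequality, its Gibbs variance is at most $\av{\norm{\nabla\Phi}^2}/(2\beta\lambda)$. Move $\mU$ and $\bsi$ at unit speed for the metric $N\norm{\mathrm d\mU}_{\mathrm F}^2+\norm{\mathrm d\bsi}^2$, and denote derivatives by a dot. Then $\norm{\dot\mJ}^2\le C/N$ and $\norm{\dot\bb}^2\le CM$. Hence $\nabla\dot\mae=2(\dot\mJ\bv-\dot\bb)$ satisfies $\av{\norm{\nabla\dot\mae}^2}\le CM$.

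The derivative of $\av\Phi$ is $-\beta$ times the Gibbs covariance of $\Phi$ and $\dot\mae(\bv^1)+\dot\mae(\bv^2)$. By Cauchy--Schwarz and Brascamp--Lieb, its square is at most $CM\av{\norm{\nabla\Phi}^2}$. The Poincar\'e inequalities for $\mU$ and $\bsi$ now bound the total variance:
\begin{align}
\Var\Phi\le C\,\E\big[M\av{\norm{\nabla\Phi}^2}\big]. \label{eq:poin}
\end{align}
In particular, each overlap $(\bv^a,\bv^c)$ has variance $O(1/N)$. A diagonal argument gives a subsequence of $N$ along which \eqref{eq:rs} holds for all integers $\beta\ge\beta_0$. By \eqref{eq:mode}, $p_\beta\le C$. The Brascamp--Lieb inequality for the coordinates gives $\beta\Tr\mC\le\Tr(\mJ+\lambda)^{-1}$, so $\chi_\beta\le\rmF[1/(d+\lambda)]<\chi_+$. Passing to a subsequence of $\beta$ establishes Assumption~\ref{as:rs}(i).

\subsubsection*{Moments}
For $\Phi=\abs{v_1}^k$ with $k$ even, \eqref{eq:poin} and H\"older's inequality give
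\[
\E\av{\abs{v_1}^{2k}}\le\big(\E\av{\abs{v_1}^k}\big)^2+C_k\big(\E\av{\abs{v_1}^{2k}}\big)^{1-1/k}.
\]
Induction over $k=2,4,8,\ldots$ bounds all moments of $v_1$, uniformly in $N$ and $\beta$. By \eqref{eq:mode} and Fatou's lemma, the bounds also hold for $x_1$. Proposition~\ref{prop:rs} now provides a solution of \eqref{eq:fix}, the distortion, and the marginal for all admissible $f$.

\subsubsection*{Discontinuous statistics}
By first-order optimality, $x_1$ minimizes $u(t)-2\re\{\bar t\,[\bb-\mJ\bx]_1\}$ over $\setX$. Adding $R\abs{t-x_1}^2$ shows that $x_1=\dec(\hat s)$, where $\hat s=x_1+[\bb-\mJ\bx]_1/R$. By \eqref{eq:mode}, $\hat s-\zeta_1/R_\beta\to0$ in $L^2$ as $\beta\to\infty$, uniformly in $N$. Lemma~\ref{lem:marg} then shows that $\hat s$ converges in law to $s^\rs$. The last assertion of Proposition~\ref{prop:cvx} follows from the continuous mapping theorem. \qed

\end{document}
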